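\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}
\newtheorem{rmk}{Remark}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bC{\mathbf C}\def\bD{\mathbf D}
\def\bE{\mathbf E}\def\bF{\mathbf F}\def\bH{\mathbf H}\def\bI{\mathbf I}
\def\bJ{\mathbf J}\def\bL{\mathbf L}\def\bM{\mathbf M}\def\bP{\mathbf P}
\def\bQ{\mathbf Q}\def\bR{\mathbf R}\def\bS{\mathbf S}\def\bW{\mathbf W}
\def\bX{\mathbf X}\def\bZ{\mathbf Z}\def\bone{\mathbf 1}
\def\bOm{\mathbf\Omega}\def\bTh{\mathbf\Theta}\def\bPi{\mathbf\Pi}
\def\bGa{\mathbf\Gamma}
\def\calE{\mathcal E}\def\calP{\mathcal P}\def\calR{\mathcal R}
\def\calT{\mathcal T}\def\calV{\mathcal V}
\def\eps{\varepsilon}\def\nmin{n_{\min}}
\DeclareMathOperator*{\med}{med}
\DeclareMathOperator*{\argmin}{argmin}

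\begin{document}
\title{Sharp Limits of Consensus Graph Learning under Dense View-specific Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks from several sources are combined in the hope of separating what the sources share from what is peculiar to each. The multi-view sparse low-rank block model (msLBM) formalizes this goal, but its identifiability was established only when each $n\times n$ view of rank $r$ has $O(n/r^2)$ biased entries. In this paper, we determine how much bias the model tolerates. When biases are random and continuous, almost every entry may be biased. With $m=o(\log n)$ views and between $n^{\eps}$ and $\sqrt n$ equal groups, a generic consensus graph is recovered in polynomial time once each row of each view retains $(1+\eps)(\log n)/m$ unbiased entries on average. The constant is sharp, even for an oracle that knows the degrees and the locations of the biases. With more views, a constant number of unbiased entries per row suffices. The algorithm uses lattice reduction and needs polynomially many accurate bits per entry. When biases are adversarial and each entry is biased in at most $b$ views, the breakdown fraction per row is exactly $1$, $1/6$, $1/8$ or $0$, with jumps at $b/m=1/6$, $1/4$ and $1/2$. These limits are attained in polynomial time, stably under noise, with no condition on rank or incoherence.
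\end{abstract}
{\bf Key words:} multi-view, consensus network, identifiability, breakdown point, lattice reduction

\section{Introduction}

Many networks are now observed more than once. Co-occurrence graphs of clinical concepts, for example, can be built from the records of several health systems. Each system uses the concepts with its own frequencies and adds associations that reflect local practice. The purpose of a consensus graph is to remove both distortions. It is therefore a basic question how much the sources may disagree before their consensus can no longer be determined.

\citet{cai} proposed the msLBM for this task. Each of $m$ views has the form
\[
\bW_s=\bH_s\bZ\bOm\bZ^\top\bH_s+\bTh_s+\bE_s,
\]
where $\bZ$ assigns $n$ nodes to $K$ groups, $\bOm$ is a correlation matrix of rank $r$, the diagonal matrix $\bH_s$ holds the degrees, $\bTh_s$ is a view-specific bias, and $\bE_s$ is noise. Their theory concerns the global minimizer of a non-convex objective and allows $O(n/r^2)$ biased entries per view. This allowance does not grow with $m$. They leave open whether the noiseless model is identifiable when far more than $n$ entries are biased.

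We answer this question for random and for adversarial biases, with sharp thresholds and polynomial-time algorithms. Suppose first that each entry is unbiased with probability $p$ and is otherwise perturbed by a continuous random amount. Take a generic $\bOm$, equal groups with $n^\eps\le K\le\sqrt n$, and $m=o(\log n)$. We show that the threshold for recovering $(\bZ,\bOm)$ is
\[
mnp=\log n .
\]
Thus all but about $n\log n/(2m)$ of the $\binom n2$ edge weights in each view may be biased. Below the threshold, some node has no unbiased entry in any view. Hence nothing is lost, to first order, by not knowing the degrees or the locations of the biases, or by insisting on polynomial time.

Suppose next that an adversary biases at most a fraction $\alpha$ of each row, and biases each entry in at most $b$ views. Over consensus matrices with nonzero entries, we show that the breakdown value of $\alpha$ is
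\begin{equation}\label{eq:stair}
\alpha^*=\begin{cases}1,& b<m/6,\\ 1/6,& m/6\le b<m/4,\\ 1/8,& m/4\le b<m/2,\\ 0,& b\ge m/2.\end{cases}
\end{equation}
For instance, three views with disjointly supported biases tolerate any fraction below $1/8$, at every rank.

With a single view, the problem is a case of robust PCA \citep{candes}. For deterministic supports, the standard guarantees allow a fraction of order $1/r$ in each row of an incoherent matrix \citep{hsu,netra}. For random supports and signs, the biased fraction may tend to one \citep{chen,dorsi}, but these results need at least order $\sqrt{nr}$ unbiased entries per row. With several views, \citet{shi} separate shared, individual and sparse components under incoherence and sparsity conditions. \citet{agt} and \citet{park} study layer-specific degrees without gross biases. Aligning the degrees of two views is related to robust two-way tables \citep{terbeck}, robust rank-one completion \citep{ma} and robust synchronization \citep{lerman}.

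Our approach differs from these works in using the multiplicative structure of the msLBM in place of its rank. It draws on three earlier ideas. First, we locate unbiased entries through integer relations among their logarithms, found by lattice reduction \citep{lll,hastad}. Lattice methods have solved other noiseless inference problems \citep{zadik}, and the principle that generic errors can be decoded as erasures goes back to \citet{metzner}. Second, we read clusters from a projection matrix, in the spirit of \citet{costeira}. Here the objects clustered are edges, and the node groups come from a kernel computation. Third, the linear system that arises resembles the one behind homological connectivity of random complexes \citep{linial}, and our spectral treatment of it is inspired by \citet{hkp}.

Section~\ref{sec:model} describes the model and the two kinds of bias. Section~\ref{sec:method} gives the algorithms and Section~\ref{sec:theory} states their guarantees together with the lower bounds. Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

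\section{Multi-view Block Model with Dense Biases}\label{sec:model}

\subsection{Notations}
Matrices are boldfaced and $A(i,j)$ is an entry of $\bA$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_{\ell_1}$ and $\|\cdot\|_{\ell_\infty}$ for entrywise norms. The projection onto a subspace $\calR$ is $\calP_\calR$, and the projection onto the column space of $\bA$ is $\calP_\bA$. The all-one vector is $\bone$, and $\bone_x$ is the indicator vector of the coordinate $x$. Logarithms are natural.

\subsection{The msLBM}
The nodes $[n]$ are partitioned into groups $\calV_1,\dots,\calV_K$ of sizes $n_k$, and $\nmin=\min_kn_k$. Node $i$ lies in group $z_i$, and $\bZ$ is the membership matrix. We observe the symmetric matrices
\begin{equation}\label{eq:model}
\bW_s=\bL_s+\bTh_s+\bE_s,\qquad \bL_s=\bH_s\bC\bH_s,\qquad \bC=\bZ\bOm\bZ^\top,\qquad s\in[m].
\end{equation}
Here $\bOm$ is positive semi-definite with unit diagonal, and $\bH_s={\rm diag}(h_{s1},\dots,h_{sn})$ with $h_{si}>0$.

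A \emph{cell} $e=(s,\{i,j\})$ is an entry of one view. It is \emph{unbiased} if $\Theta_s(i,j)=0$. It belongs to the \emph{stars} $(s,i)$ and $(s,j)$, and to the \emph{class} $\{z_i,z_j\}$. Put $y_e=y_s(i,j)=\log|W_s(i,j)|$, with $y_e=0$ if the entry vanishes. In the absence of noise, an unbiased nonzero cell satisfies
\begin{equation}\label{eq:log}
y_e=a_{si}+a_{sj}+\omega_{z_iz_j},\qquad a_{si}=\log h_{si},\quad \omega_{kl}=\log|\Omega(k,l)|.
\end{equation}
We know the stars of each cell. We know neither its class nor whether it is unbiased.

\subsection{Random and Adversarial Biases}

\begin{assump}[Random biases]\label{as:rand}
For a fixed $\eps\in(0,1/2)$ and some $\tau\ge2$, the following hold.
\begin{enumerate}[(a)]
\item $m\le n^{1/\eps}$, $\ n^\eps\le K\le n^{1-\eps}$, $\ \eps n/K\le n_k\le n/(\eps K)$, and $\tau^{-1}\le h_{si}\le\tau$.
\item $\bOm$ is the Gram matrix of independent unit vectors $u_1,\dots,u_K\in\mathbb R^r$, where $2\le r\le K$. Each $u_k$ has density at most $\tau$ relative to the uniform law.
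\item The cells are unbiased with probability $p$, independently of each other and of $\bOm$. Given $\bOm$ and the set of biased cells, the biases are independent, each with density at most $\tau$ and mean absolute value at most $\tau$.
\end{enumerate}
\end{assump}

\begin{rmk}
Only $\log\tau$ enters our bounds, so $\tau$ may be exponentially large. Part (b) therefore covers an exponentially small random perturbation of any fixed embeddings. The laws of the biases are unknown. They may vary between cells and need not be centered.
\end{rmk}

\begin{assump}[Adversarial biases]\label{as:adv}
Each pair $\{i,j\}$, including $i=j$, is biased in at most $b$ views. For a known symmetric, nonnegative, positive semi-definite matrix $\bQ$ with unit row sums,
\[
\sum_{j:\,\Theta_s(i,j)\ne0}Q(i,j)\le\alpha\qquad\text{for all }s,i.
\]
Moreover, $|C(i,j)|\ge\mu>0$ whenever $Q(i,j)>0$, and $|E_s(i,j)|\le\eta\, h_{si}h_{sj}$ for all cells.
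\end{assump}

\begin{rmk}
With $\bQ=\bone\bone^\top/n$, the parameter $\alpha$ bounds the biased fraction of each row. For a sparse consensus, $\bQ$ may average within known sets of mutually related nodes, or be a mixture of such averages. Assumption~\ref{as:adv} allows $r=K=n$ and arbitrary degrees.
\end{rmk}

\section{Consensus Graph Learning}\label{sec:method}

\subsection{Decoding Random Biases}\label{sec:alg}
We use only the $N=m\binom n2$ off-diagonal cells. Let $\bS_0$ and $\bB_0$ be their incidence matrices with stars and with classes, with one row per cell. Call $q\in\mathbb R^N$ a \emph{relation} if it is supported on unbiased cells and satisfies $\bS_0^\top q=0$ and $\bB_0^\top q=0$. By \eqref{eq:log}, relations are orthogonal to the noiseless $y$. The algorithm first finds the space of relations and then extracts the model from it. Its inputs are the data, $d=np$, and a precision $\ell$ such that $\max_s\|\bE_s\|_{\ell_\infty}\le2^{-\ell}$.

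\medskip\noindent{\bf Algorithm 1.}
\begin{enumerate}
\item \emph{Relations.} Let $T=2^{\lfloor\ell/2\rfloor}$ and round $Ty$ to an integer vector $\tilde y$. Compute an LLL-reduced basis of the lattice $\{(q,\,T\bS_0^\top q,\,\tilde y^\top q):q\in\mathbb Z^N\}$. Let $\calR$ be the real span of the $q$-parts of the basis vectors of norm at most $4^N$.
\item \emph{Cores.} In each view, form the graph of cells on which some vector of $\calR$ is nonzero. Delete the nodes of degree above $2d$, and then repeatedly delete nodes of degree below $d/3$. Call the result the core of that view. Let $\calE$ be the set of all core cells, and $\bS$ their incidence matrix with the core stars.
\item \emph{Classes.} Let $\calR'\subset\mathbb R^\calE$ consist of the vectors of $\calR$ supported on $\calE$, and set $\bPi=\bI-\calP_\bS-\calP_{\calR'}$. Put $e$ and $e'$ in the same class if $\Pi(e,e')>\Pi(e,e)/2$. Let $\bB$ be the resulting incidence matrix.
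\item \emph{Groups and weights.} Put two core stars in the same group if $a$ takes the same value on them in every solution of $\bS a+\bB\omega=0$. This labels each class by a pair of groups. Solve $\bS a+\bB\omega=y_\calE$ by least squares subject to $\omega_{kk}=0$. Read the sign of $\Omega(k,l)$ from any core cell of its class.
\item \emph{Remaining stars.} For each non-core star $(s,i)$, search for a group $k$ and core nodes $j,j'$ of view $s$, with $z_j\ne z_{j'}$, such that
\begin{equation}\label{eq:test}
y_s(i,j)-a_{sj}-\omega_{kz_j}=y_s(i,j')-a_{sj'}-\omega_{kz_{j'}}
\end{equation}
to within $2^{-\ell/4}$. If they exist, set $z_i=k$ and let $a_{si}$ be the left side.
\end{enumerate}
Once all degrees are known, $\bTh_s$ is estimated by the residual. Neither $K$ nor $r$ is an input.

\subsection{Decoding Adversarial Biases}
Here we align every view with the first. Let $\Delta_s=y_s-y_1$. Given estimates $\hat g_s$ of $g_s=(a_{si}-a_{1i})_{i\in[n]}$, we set
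\begin{equation}\label{eq:median}
\hat L(i,j)=\med_{s\in[m]}W_s(i,j)e^{-\hat g_{si}-\hat g_{sj}},\qquad
\hat C(i,j)=\frac{\hat L(i,j)}{\{\hat L(i,i)\hat L(j,j)\}^{1/2}}.
\end{equation}

\subsubsection{Alignment by linear programming}
When $\alpha<1/8$, it suffices to take
\begin{equation}\label{eq:lp}
\hat g_s\in\argmin_{g\in\mathbb R^n}\sum_{i,j}Q(i,j)\,|\Delta_s(i,j)-g_i-g_j|.
\end{equation}
This needs no initialization and no tuning.

\subsubsection{Alignment by lists}
When $1/8\le\alpha<1/6$, two views may admit several alignments, and the ambiguity must be resolved jointly. We use exhaustive sampling as in \citet{arora}. Take $\bQ=\bone\bone^\top/n$ and $\bar\eta=2\eta/\mu$. Repetitions are allowed in all choices below.

\medskip\noindent{\bf Algorithm 2.}
\begin{enumerate}
\item If $6b<m$, output the median over $s$ of $W_s(i,j)/|W_s(i,i)W_s(j,j)|^{1/2}$, counting undefined ratios as zero, and stop.
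\item For each $s$ and each choice of nine node triples $(j_t,l_t,l_t')$, compute
\begin{gather*}
x_i=\med_{t\le9}\Big[\Delta_s(i,j_t)-\tfrac12\{\Delta_s(j_t,l_t)+\Delta_s(j_t,l'_t)-\Delta_s(l_t,l'_t)\}\Big],\\
g_i=\med_{j\in[n]}\{\Delta_s(i,j)-x_j\}.
\end{gather*}
Add $g$ to the list of view $s$ if $|\Delta_s(i,j)-g_i-g_j|\le16\bar\eta$ for all but at most $2\alpha n$ entries of each row.
\item If $\alpha<1/8$, take any $\hat g_s$ from each list, output \eqref{eq:median}, and stop.
\item Otherwise try every choice of seven views and one listed $g$ for each. Let $\bar y(i,j)$ be the median of the seven values $y_s(i,j)-g_i-g_j$. For every view select, if possible, a listed $\hat g_s$ with $|y_s(i,j)-\hat g_{si}-\hat g_{sj}-\bar y(i,j)|\le30\bar\eta$ for more than $3n^2/4$ ordered pairs. Output \eqref{eq:median} if
\[
\big|y_s(i,j)-\hat g_{si}-\hat g_{sj}-\log|\hat L(i,j)|\big|>400\bar\eta
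\]
holds for at most $\alpha n$ cells per row and at most $b$ views per pair.
\end{enumerate}

\section{Theory}\label{sec:theory}

\subsection{Sharp Thresholds under Random Biases}
We say that a discrete parameter is \emph{recovered} if it is found exactly, and a real one if it is found to within $2^{-\ell/2}$. Groups are identified up to relabeling.

\begin{theorem}\label{thm:main}
There are a constant $d_0$ and a polynomial $\ell_0$, depending only on $\eps$, with the following property. Suppose that Assumption~\ref{as:rand} holds, that $\max_s\|\bE_s\|_{\ell_\infty}\le2^{-\ell}$ with $\ell\ge\ell_0(n,\log\tau)$, and that
\begin{equation}\label{eq:cond}
np\ge d_0,\qquad m\nmin^2p\ge(2+\eps)\log K .
\end{equation}
With probability tending to one as $n\to\infty$, Algorithm 1 runs in time polynomial in $n$ and $\ell$, and recovers
\begin{enumerate}[(a)]
\item $K$ and $\bOm$;
\item also $\bZ$, and hence $\bC$, if $mnp\ge(1+\eps)\log n$;
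\item also every $\bH_s$ and $\bTh_s$, if $np\ge(1+\eps)\log(mn)$.
\end{enumerate}
\end{theorem}

The lower bounds use biases that replace an entry by an independent standard normal variable. Assumption~\ref{as:rand} permits this after enlarging $\tau$.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:rand} with these biases and no noise, the following hold with probability tending to one.
\begin{enumerate}[(a)]
\item If $mnp\le(1-\eps)\log n$ and $\bZ$ is uniform given the group sizes, any estimator of $\bZ$ fails. This remains true if it is given $\bOm$, the degrees and the set of biased cells.
\item If $np\le(1-\eps)\log(mn)$, some $h_{si}$ does not enter the data.
\item If the groups are equal and $m\nmin^2p\le(2-\eps)\log K$, some $\Omega(k,l)$ with $k\ne l$ does not enter the data. Thus $\bOm$ is not identifiable when $r=K$.
\item If $np\le1-\eps$, $m=o(n)$ and the entries of $\bOm$ are positive, a different partition with other positive degrees gives the same unbiased entries.
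\end{enumerate}
\end{theorem}

To interpret the two theorems, take equal groups. If $K\le\sqrt n$, the second condition in \eqref{eq:cond} follows from $mnp\ge(1+\eps)\log n$. The number of unbiased entries per row needed for the consensus is then $(1+o(1))(\log n)/m$ when $m=o(\log n)$, and is of constant order when $\log n\lesssim m=o(n)$. Additional views divide the requirement until it reaches the order of the percolation threshold.

If $K\le\sqrt{mn}$, the second condition in \eqref{eq:cond} follows from $np\ge(1+\eps)\log(mn)$. So $np=\log(mn)$ is the sharp threshold for the entire decomposition \eqref{eq:model}. This is the range of $K$ allowed by \citet{cai} for estimating $\bOm$.

\subsection{Exact Breakdown under Adversarial Biases}

\begin{theorem}\label{thm:break}
Consider Assumption~\ref{as:adv} with $\bQ=\bone\bone^\top/n$, and let $\alpha^*$ be as in \eqref{eq:stair}.
\begin{enumerate}[(a)]
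\item There is an absolute constant $C_0$ such that, if $C_0\eta\le\mu$ and either $6b<m$ or $\alpha<\alpha^*$, Algorithm 2 runs in polynomial time and
\[
\|\hat\bC-\bC\|_{\ell_\infty}\le C_0\,\eta/\mu .
\]
\item Suppose that $m\le6b$ and $\alpha=1/6$, or that $m\le4b$ and $\alpha=1/8$, or that $m\le2b$ and $\alpha=1/(2K)$ with $K\ge2$. If $\alpha n$ is an integer, there are two noiseless models satisfying Assumption~\ref{as:adv} that have the same data and different consensus matrices. In both, the degrees lie in $[1/2,2]$ and $\bOm$ has condition number at most $4$.
\end{enumerate}
\end{theorem}

The first two obstructions have rank $3$ and $4$. Assuming low rank and good conditioning therefore does not raise the values $1/6$ and $1/8$. The next result extends the value $1/8$ to sparse consensus graphs.

\begin{theorem}\label{thm:lp}
Suppose that Assumption~\ref{as:adv} holds with $2b<m$ and $\alpha<1/8$. There is an absolute constant $C_0$ such that the estimator \eqref{eq:median}--\eqref{eq:lp} satisfies
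\[
\|\hat\bC-\bC\|_{\ell_\infty}\le\frac{C_0\,\eta\log(2n)}{\mu(1-8\alpha)},
\]
provided the right side is at most one.
\end{theorem}

Both estimators are exact when $\eta=0$. With noise, thresholding $\hat\bC$ recovers $\bZ$ exactly once the error is below $\{1-\max_{k\ne l}\Omega(k,l)\}/2$, whatever the group sizes.

\section{Discussion}\label{sec:disc}

The biases of the msLBM need not be sparse. Random biases may cover almost all entries, and adversarial ones may cover a constant fraction if no entry is biased in half of the views.

Theorem~\ref{thm:main} concerns the noiseless problem and tolerates only exponentially small noise. It also excludes exact zeros in $\bOm$. We do not know whether its thresholds can be reached efficiently under inverse-polynomial noise. Algorithms 1 and 2 have large polynomial running times, so the linear program \eqref{eq:lp} is the procedure suited to data. Finally, when $r\ll K$, the second condition in \eqref{eq:cond} may be improvable by matrix completion.

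\appendix
\section{Proof of Theorem~\ref{thm:main}}

Let $G_s\sim G(n,p)$ be the graph of unbiased off-diagonal cells in view $s$. Put $f=m(n/K)^2p$, so that $f\gtrsim\log n$ by \eqref{eq:cond}. Implicit constants depend only on $\eps$. In this section, $o(1)$ denotes a deterministic bound that is arbitrarily small once $n$ and $d_0$ are large, and $d_0$ is fixed at the end. An event has \emph{high probability} if it fails with probability at most $n^{-A}$, where $A=A(\eps)$ is large enough for all union bounds below.

We call $d\ge C_1\log n$ the \emph{dense case}. The constant $C_1$ is chosen so that, with high probability, all degrees then lie in $[d/2+1,3d/2]$. Otherwise we are in the \emph{sparse case}, where all degrees are $O(\log n)$ with high probability.

We use four tools.
\begin{enumerate}[(T1)]
\item \citep[Theorem 2.1]{llv}. With high probability, the following holds for every set of at most $10n/d$ nodes of $G(n,p)$. If edges incident to that set are deleted so that the maximum degree is at most $2d$, the new adjacency matrix is within $O(\sqrt d)$ of $p\bone\bone^\top$ in spectral norm.
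\item \citep[Corollary 3.12 and Remark 3.13]{bvh}. Let a matrix of size polynomial in $n$ have independent centered entries bounded by $\sigma_*$. If the variances in each row and each column sum to at most $\sigma^2$, its norm is $O(\sigma+\sigma_*\sqrt{\log n})$ with high probability.
\item A sum of independent $[0,1]$-valued variables with mean at most $\nu$ exceeds $x$ with probability at most $(e\nu/x)^x$. By \citet[Theorem 4]{hoeff}, this also holds for independent sums of samples drawn without replacement.
\item The law of each $G_s$ is invariant under relabeling. To study how the groups meet the graphs, we may therefore condition on the graphs and give each view an independent uniform partition with the prescribed sizes.
\end{enumerate}

\subsection{The cores}
Let $G_s^\circ$ consist of the edges of $G_s$ that lie in the support of some edge vector summing to zero at every node. Let $G_s'$ be obtained from $G_s^\circ$ by the deletions in Step 2.

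Let $V_s$ be the node set left from $G_s$ after deleting the nodes of degree outside $[d/2,3d/2]$ and then repeatedly deleting nodes of degree below $d/3$. Define $V_{si}$ in the same way from $G_s-i$. An edge of $G_s$ is \emph{peripheral} if it has an end outside $V_s$.

\begin{lemma}\label{lem:core}
With high probability, the following hold for all $s$ and $i$.
\begin{enumerate}[(a)]
\item Each of $V_s$ and $V_{si}$ omits at most $n/d+1$ nodes, and the subgraph of $G_s$ that it induces is contained in $G_s'$.
\item $G_s$ has at most $2n$ peripheral edges, and none in the dense case.
\item The adjacency and degree matrices of $G'_s$ satisfy $\|\bA_s-p\bone\bone^\top\|\lesssim\sqrt d$ and $\bD_s+\bA_s\succeq(d/4)\bI$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the dense case $V_s=[n]$. In the sparse case let $t=\lfloor n/(4d)\rfloor$. A fixed set of $t$ nodes has total degree in $(dt/2,3dt/2)$ except with probability $e^{-cdt}$, for an absolute $c>0$. There are $O(d)^t$ such sets, so with high probability all of them have this property. Hence the set $U$ of nodes with degree outside $[d/2,3d/2]$ has size at most $n/(2d)$. Covering by five such sets, any $n/d$ nodes have total degree at most $2n$.

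Next, with high probability no set of $x\le n/d$ nodes spans $dx/12$ edges, since
\[
\sum_{1\le x\le n/d}(en/x)^x(6ex/n)^{dx/12}\le n^{-A}
\]
for large $d_0$. Each node deleted after $U$ has more than $d/6$ edges to nodes deleted earlier. If $U$ is empty, nothing is deleted. Otherwise, deleting $|U|$ further nodes would produce a forbidden set of size $2|U|$. Thus $V_s$ omits at most $n/d$ nodes, which proves (b).

By (T1), the degree matrix plus the adjacency matrix of $G_s[V_s]$ is at least $(d/3-O(\sqrt d))\bI\succeq(d/4)\bI$. This is the Gram matrix of its edge-node incidence matrix. The projection onto the column space of that incidence matrix thus has diagonal entries at most $8/d<1$. So every edge of $G_s[V_s]$ lies in the support of a vector orthogonal to all the columns, and belongs to $G_s^\circ$.

Nodes of $V_s$ have degree at most $2d$ in $G_s^\circ$, and $G_s[V_s]$ has minimum degree at least $d/3$. Hence $G_s[V_s]\subset G_s'$. The same argument applies to $V_{si}$, since restoring $i$ raises degrees by at most one. This proves (a). Finally, only peripheral edges are missing from $G_s'$, so (T1) gives (c).
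\end{proof}

\subsection{The classes}
From now on, $\calE$ denotes the cells of the graphs $G_s'$, and $\bS,\bB$ denote their incidence matrices with stars and true classes. We show below that these are the objects computed by the algorithm. Let $\bF=\bB^\top\bB$, the diagonal matrix of class sizes. Let $X_{si}(l)$ be the number of $G_s$-neighbors of $i$ in $\calV_l$.

\begin{lemma}\label{lem:class}
With probability tending to one:
\begin{enumerate}[(a)]
\item $\max X_{si}(l)=o(d)$;
\item all diagonal entries of $\bF$ are of order $f$;
\item $\bS^\top\bB$ is within $o(\sqrt{df})$, in spectral norm, of a matrix of rank at most $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $X_{si}(l)$ is binomial with mean $O(d/K)$. If $d\le\sqrt K$, it is $O(1)$ with high probability by (T3). Otherwise, Bernstein's inequality bounds its deviation by $O(\sqrt{d\log n/K}+\log n)$. In both cases
\begin{equation}\label{eq:dev}
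\max|X_{si}(l)-\mathbb EX_{si}(l)|=o(\sqrt d).
\end{equation}

(b) The number of unbiased cells in a class is binomial with mean $\nu\asymp f$. For a small constant $c>0$, it is below $c\nu$ with probability at most $e^{-(1-\eps/10)\nu}$. We have $\nu\ge(2+\eps)\log K$ for classes $\{k,l\}$ with $k\ne l$, and $\nu\ge(1+\eps/3)\log K$ for the other $K$ classes. Together with (T3), a union bound shows that every class has order $f$ unbiased cells.

It remains to show that each class has $o(f)$ peripheral cells. Only the sparse case matters. Apply (T4), fix $k\ne l$, and reveal $\calV_k$ in each view. By Lemma~\ref{lem:core}(b) and (T3), it meets $O(n/K)$ peripheral edges per view with high probability. Here we use that degrees are $O(\log n)$ and $n/K\ge n^\eps$. Also, each node has $O(1)$ neighbors in $\calV_k$.

Now reveal $\calV_l$. The number of peripheral cells of class $\{k,l\}$ is a sum of bounded terms with mean $O(mn/K^2)=O(f/d)$. By (T3), it exceeds $f/\sqrt{\log d}$ with probability at most $\exp(-c'f\sqrt{\log d})\le n^{-A}$.

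For $k=l$, split $\calV_k$ at random into two halves. With conditional probability at least $1/3$, a quarter or more of its peripheral cells cross the split. The previous bound applies to the two halves, so the same conclusion holds.

(c) First use all unbiased cells. The star-class matrix maps a class vector $w$ to the vector with coordinates $\sum_lX_{si}(l)w_{z_il}$. It therefore acts through the $K$ matrices $\bX^{(k)}$ with rows $X_{si}(\cdot)$, for $s\in[m]$ and $i\in\calV_k$. Since $\sum_k\|w_{k\cdot}\|^2\le2\|w\|^2$, it suffices to approximate each $\bX^{(k)}$ by a matrix of rank one.

Column $k$ of $\bX^{(k)}$ has squared norm $o(d)\cdot O(f)$. The other columns have independent entries and a mean matrix of rank one. Truncate the centered entries at the level \eqref{eq:dev}, which changes their means negligibly. By (T2), the deviation has norm
\[
O(\sqrt{d+f})+o(\sqrt{d\log n})=o(\sqrt{df}).
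\]

Now restrict to core stars and core cells. In rows $(s,i)$ with $i\in V_s$, we subtract only peripheral cells. The other core rows count only peripheral cells, and we approximate them by zero. Both error matrices are nonnegative, with row sums at most $2d$ and column sums $o(f)$. Their norms are thus $o(\sqrt{df})$.
\end{proof}

\subsection{The projection}
Let $\bPi^*$ be the projection onto the column space of $(\bI-\calP_\bS)\bB$. Write $\kappa(e)$ for the class of $e$, and $F_e$ for the size of that class in $\calE$.

\begin{lemma}\label{lem:proj}
With probability tending to one:
\begin{enumerate}[(a)]
\item the solutions of $\bS a+\bB\omega=0$ are $a_{si}=t_{z_i}$, $\omega_{kl}=-t_k-t_l$, for $t\in\mathbb R^K$;
\item uniformly over $e,e'\in\calE$, $\ \sqrt{F_eF_{e'}}\,\Pi^*(e,e')=1\{\kappa(e)=\kappa(e')\}+o(1)$;
\item the union of the supports of all relations is $\bigcup_sG_s^\circ$.
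\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\bR=(\bI-\calP_\bS)\bB\bF^{-1/2}$ and $\bM=\bR^\top\bR=\bI-\bJ^\top\bJ$, where
\[
\bJ=\bS(\bS^\top\bS)^{-1}(\bS^\top\bB)\bF^{-1/2}.
\]
By Lemmas~\ref{lem:core}(c) and \ref{lem:class}, $\bJ$ is within $o(1)$ of a matrix of rank at most $K$. So all but at most $K$ eigenvalues of $\bM$ are $1-o(1)$.

Let $\calT$ be the $K$-dimensional space of class vectors $(t_k+t_l)_{k\le l}$. The matrix $\bB$ maps $\calT$ into the column space of $\bS$. Hence $\ker\bM$ contains $\bF^{1/2}\calT$, and so equals it. Since $\bS$ is injective, (a) follows.

(b) Let $\bGa$ be the projection onto $\ker\bM$. The pseudo-inverse of $\bM$ is $\bM^+=\bI-\bGa+o(1)$ in spectral norm. Since $\sum_{k\le l}(t_k+t_l)^2\ge K\|t\|^2$, we have $\|\bGa\bone_\kappa\|^2\lesssim1/K$ for every class $\kappa$. Now $\bPi^*=\bR\bM^+\bR^\top$, and
\[
\bR^\top\bone_e=\bF^{-1/2}(\bone_{\kappa(e)}-\bB^\top\bS v),\qquad v=(\bS^\top\bS)^{-1}\bS^\top\bone_e .
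\]
It therefore suffices to prove that $\|\bB^\top\bS v\|=o(1)$ for every $e$.

Let $e=(s,\{i,j\})$. The vector $v$ is supported on view $s$, and $\|v\|\lesssim1/d$. The column-stochastic matrix $\bP=\bA_s\bD_s^{-1}$ has a stationary probability vector $\pi$. By Lemma~\ref{lem:core}(c), its other eigenvalues are $O(d^{-1/2})$. Thus
\[
\bD_sv=\pi+\sum_{t\ge0}(-\bP)^t(\bone_i+\bone_j-2\pi).
\]
The matrix $\bD_s^{-1/2}\bP\b D_s^{1/2}$ is symmetric and the degrees are comparable, so the $t$-th term has $\ell_1$ norm at most $\min\{4,O(\sqrt n\,2^{-t})\}$. Consequently $u=d|v|$ satisfies $\|u\|\lesssim1$ and $\|u\|_{\ell_1}\lesssim\log n$.

The vector $u$ depends only on the graph, so (T4) applies. At most $O(\log^3n)$ of its coordinates exceed $\log^{-2}n$. With high probability each group contains $O(1)$ of them, because $K\ge n^\eps$. By (T3), with high probability the remaining coordinates sum to at most $1/\log n$ in every group. Hence
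\[
\sum_k\Big(\sum_{x\in\calV_k}u_x\Big)^2\lesssim\|u\|^2+\|u\|_{\ell_1}/\log n\lesssim1 .
\]
Let $X'_{sx}(l)$ count neighbors in the core, so that $\|X'_{sx}\|^2\le2d\cdot o(d)$. For $k\ne l$,
\[
(\bB^\top\bS v)_{kl}=\sum_{x\in\calV_k}v_xX'_{sx}(l)+\sum_{x\in\calV_l}v_xX'_{sx}(k),
\]
and for $k=l$ only one sum appears. It follows that
\[
\|\bB^\top\bS v\|^2\le2\max_x\|X'_{sx}\|^2\sum_k\Big(\sum_{x\in\calV_k}|v_x|\Big)^2=o(1).
\]

(c) Every relation is supported on $\bigcup_sG_s^\circ$ by definition. The projection onto the column space of $[\bS,\bB]$ is $\calP_\bS+\bPi^*$. Its diagonal entries are $O(1/d+1/f)<1$, so every core cell is in the support of a relation.

Let $e\in G_s^\circ$ be a non-core cell. Choose $q$ supported on $G_s$ with $\bS_0^\top q=0$ and $q_e\ne0$. Then $\bB_0^\top q\perp\calT$. By (a), the range of $\bB^\top(\bI-\calP_\bS)$ is $\calT^\perp$. So some $q'$ supported on $\calE$ has $\bS^\top q'=0$ and $\bB^\top q'=\bB_0^\top q$. Then $q-q'$ is a relation that is nonzero at $e$.
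\end{proof}

\subsection{Absence of false relations}
Write $y^*$ for the value of $y$ in the absence of noise. Below, ``poly'' denotes a polynomial in $n$ and $\log\tau$.

\begin{lemma}\label{lem:dio}
There is a $\delta=2^{-{\rm poly}}$ such that, with probability tending to one:
\begin{enumerate}[(a)]
\item $|q^\top y^*|\ge\delta$ for every $q\in\mathbb Z^N$ with $\|q\|\le4^N$ and $\bS_0^\top q=0$ that is not a relation;
\item the two sides of \eqref{eq:test}, at $y^*$ and the true parameters, differ by at least $\delta$ unless both cells are unbiased and $k=z_i$;
\item $\|y-y^*\|_{\ell_\infty}\le2^{-\ell+{\rm poly}}$ and $\|y^*\|_{\ell_\infty}\le{\rm poly}$.
\end{enumerate}
\end{lemma}

\begin{proof}
With probability at least $1-1/n$, all noiseless off-diagonal entries have magnitude at most $M_0=\tau^2+\tau nN$. The density bounds show that, with probability tending to one, all have magnitude at least $2^{-{\rm poly}}$. This gives (c) when $\ell_0$ is large.

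Parts (a) and (b) concern $2^{\rm poly}$ linear forms. Suppose that a form involves a biased cell. Its coefficient is a nonzero integer. Conditioning on everything except that bias, the form is below $\delta$ in magnitude, with the entry at most $M_0$, with probability at most $4\tau M_0\delta$.

Each remaining form equals $\sum_{k\le l}\gamma_{kl}\omega_{kl}$ for a nonzero integer vector $\gamma\perp\calT$. In (b), it is $\omega_{z_il}-\omega_{z_il'}-\omega_{kl}+\omega_{kl'}$ with $k\ne z_i$ and $l\ne l'$. Orthogonality to $\calT$ forces $\gamma_{kl}\ne0$ for some $k\ne l$. Fix such a $k$, and recall that all diagonal terms $\omega_{ll}$ vanish.

At the cost of a factor $\tau^K$, assume that the embeddings are uniform. Generate $u_k$ from a uniform two-dimensional frame and an independent uniform angle $\theta$. Then $\langle u_k,u_l\rangle=\rho_l\cos(\theta-\theta_l)$, where the angles $\theta_l$ are independent and uniform. As a function of $\theta$, the form is
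\[
\phi(\theta)=\sum_{l\ne k}\gamma_{kl}\log|\cos(\theta-\theta_l)|+\text{const},\qquad
\phi'(\theta)=-\sum_{l\ne k}\gamma_{kl}\tan(\theta-\theta_l).
\]
The derivative is a Cauchy variable of scale $\sum_{l\ne k}|\gamma_{kl}|\ge1$. Hence $\mathbb P(|\phi'|\le\sqrt\delta)\le\sqrt\delta$.

The derivative is also a rational function of $\tan\theta$ of degree at most $K$, so $\phi$ has $O(K)$ monotone pieces. On each piece, the set where $|\phi|<\delta$ and $|\phi'|>\sqrt\delta$ has length at most $2\sqrt\delta$. Thus $\mathbb P(|\phi|<\delta)\lesssim\tau^KK\sqrt\delta$ under the original law. A union bound completes the proof.
\end{proof}

\subsection{Completion of the proof}
\emph{Step 1.} Let the space of relations have dimension $t$. Each row of $[\bS_0,\bB_0]$ has three ones. By Cramer's rule and Hadamard's inequality, the space has an integer basis with norms at most $\sqrt N\,3^{N/2}\le2^N$. For large $\ell_0$ we have $\|\tilde y-Ty^*\|_{\ell_\infty}\le1$. The corresponding $t$ lattice vectors therefore have norms at most $2^N\sqrt{N+1}$.

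By \citet[Proposition 1.12]{lll}, the first $t$ vectors of a reduced basis are at most $2^{(N-1)/2}$ times as long as the longest of any $t$ independent lattice vectors. So they have norms at most $4^N$.

Conversely, take $\ell_0$ so large that $T>2\sqrt N\,4^N/\delta$. A lattice vector of norm at most $4^N$ then has $\bS_0^\top q=0$ and $|q^\top y^*|\le(1+\sqrt N)4^N/T<\delta$. By Lemma~\ref{lem:dio}(a), its $q$-part is a relation. Hence $\calR$ is exactly the space of relations.

\emph{Steps 2--4.} By Lemma~\ref{lem:proj}(c), Step 2 returns the graphs $G_s'$. The space $\calR'$ is the orthogonal complement of the columns of $[\bS,\bB]$, so $\bPi=\bPi^*$. By Lemmas~\ref{lem:class}(b) and \ref{lem:proj}(b), Step 3 returns the true classes, all of which are nonempty. By Lemma~\ref{lem:proj}(a), Step 4 finds the group of each core star, and the constraints $\omega_{kk}=0$ make the least squares solution unique.

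The pseudo-inverse of a $0/1$ matrix of polynomial size has norm at most $2^{\rm poly}$. So $a$ and $\omega$ are found to within $2^{-\ell+{\rm poly}}$, which proves (a). All steps are lattice reduction, rational linear algebra or polynomial-size searches, and so take polynomial time.

\emph{Step 5.} By Lemma~\ref{lem:dio}(b), this step makes no false assignment. It recovers $z_i$ and $a_{si}$ whenever $i$ has $G_s$-neighbors in the core from two different groups. In the dense case every star is already in its core.

In the sparse case, the set $V_{si}$ lies in the core and is independent of the edges at $i$. Suppose that it has the size given by Lemma~\ref{lem:core}(a). The conditional probability that the neighbors of $i$ in $V_{si}$ meet at most one group is then at most
\[
(1-p)^{n-1-n/d}\Big[1+\sum_l\{(1-p)^{-n_l}-1\}\Big]\lesssim de^{-d}.
\]
The views are independent. Apart from the exceptional event of Lemma~\ref{lem:core}, some label is missed with probability at most $n\{O(d)e^{-d}\}^m\le ne^{-(1-\eps/4)md}$. Some degree is missed with probability at most $mne^{-(1-\eps/4)d}$. These bounds tend to zero under the conditions in (b) and (c), respectively. \qed

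\section{Proof of Theorem~\ref{thm:lower}}
Only unbiased cells carry information about the parameters. In each part $p\to0$.

(a) The number of nodes with no unbiased cell has mean $n(1-p)^{mn}\to\infty$. For two nodes, the joint probability is $(1-p)^{-m}\to1$ times the product of the probabilities. By Chebyshev's inequality, the number diverges in probability. Given the data and the side information, the labels of these nodes are exchangeable. Since $K\to\infty$, any fixed number of them have distinct labels with probability tending to one. The probability of finding the partition therefore tends to zero.

(b) The same argument applies to stars with no unbiased cell, whose expected number is $mn(1-p)^n\to\infty$.

(c) The $\binom K2$ off-diagonal classes are independently free of unbiased cells with probability $(1-p)^{m\nmin^2}\ge K^{-2+\eps/2}$. So one of them is free with probability tending to one. When $r=K$, the matrix $\bOm$ is almost surely positive definite, and the corresponding entry can be perturbed.

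(d) Regard unbiased diagonal cells as loops. The component of a given node in a given view contains a cycle or a loop with probability at most $p\sum_{t\ge0}(t+1)(np)^t=O(1/n)$. Since $m=o(n)$, all but $o(n)$ nodes lie in tree components in every view. Exchange the labels of two such nodes from different groups. On a tree, any positive edge weights can be matched by choosing the degrees successively from a root. So all unbiased entries can be preserved. \qed

\section{Proofs of Theorems~\ref{thm:break} and \ref{thm:lp}}
We record two facts. First, if $\eta\le\mu/2$, then \eqref{eq:log} holds to within $\bar\eta=2\eta/\mu$ on unbiased cells in the support of $\bQ$. Call such a pair \emph{good} for view $s$ if it is unbiased in views $s$ and $1$. On good pairs,
\[
|\Delta_s(i,j)-g_{si}-g_{sj}|\le2\bar\eta,
\]
and the other pairs have $\bQ$-weight at most $2\alpha$ in each row.

Second, suppose that $2b<m$, that $\max_s\|\hat g_s-g_s\|_{\ell_\infty}\le\zeta$, and that $\zeta+\eta$ is small. A majority of the values in the median \eqref{eq:median} are then within $O(\zeta+\eta)h_{1i}h_{1j}$ of $L_1(i,j)$. Therefore
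\begin{equation}\label{eq:final}
\|\hat\bC-\bC\|_{\ell_\infty}=O(\zeta+\eta).
\end{equation}

\begin{lemma}\label{lem:two}
Let $u\in\mathbb R^n$. Suppose that for every $i$, more than $n/3$ indices $j$ satisfy $|u_i+u_j|\le\zeta$. Then $\|u\|_{\ell_\infty}\le\min_i|u_i|+3\zeta$. If also $|u_i+u_j|\le\zeta'$ for more than $n^2/2$ ordered pairs, then $\|u\|_{\ell_\infty}\le3\zeta+\zeta'/2$.
\end{lemma}

\begin{proof}
Let $v=\|u\|_{\ell_\infty}$. We may assume that $v>3\zeta$ and $u_1=v$. More than $n/3$ coordinates are at most $-v+\zeta$. Applying the hypothesis to one of them, more than $n/3$ coordinates are at least $v-2\zeta$. These two sets are disjoint, so every $i$ has a partner $j$ in their union. This gives $|u_i|\ge v-3\zeta$.

At least $n^2/2$ ordered pairs have equal signs. Under the second hypothesis, one of them has $2(v-3\zeta)\le|u_i+u_j|\le\zeta'$.
\end{proof}

\begin{lemma}\label{lem:unique}
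Let $x_{sij}=u_{si}+u_{sj}+w_{ij}$ with $w_{ii}=0$. Suppose that $|x_{sij}|\le\zeta$ for more than $2n/3$ indices $j$ for each $(s,i)$, and for more than $m/2$ indices $s$ for each $(i,j)$. Then $|w_{ij}|\le17\zeta$ for all $i,j$.
\end{lemma}

\begin{proof}
For any views $s$ and $t$, Lemma~\ref{lem:two} applies to $u_s-u_t$ with tolerance $2\zeta$. Each set $M_i=\{s:|u_{si}|\le\zeta/2\}$ contains a majority of the views. Given $s\in M_1$ and any $i$, choose $t\in M_1\cap M_i$. Then
\[
\|u_s-u_t\|_{\ell_\infty}\le|u_{s1}-u_{t1}|+6\zeta\le7\zeta,
\]
so $|u_{si}|\le8\zeta$. For each $(i,j)$, some $s\in M_1$ has $|x_{sij}|\le\zeta$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:break}(a)]
If $6b<m$, the three cells used in Step 1 are all unbiased in a majority of views, and the error is $O(\eta)$. From now on $\alpha<1/6$, so more than $2n/3$ pairs in each row are good.

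\emph{Each list has an accurate member.} Every node $j$ has nodes $l,l'$ such that $jl$, $jl'$ and $ll'$ are good. The half-sum in Step 2 is then within $3\bar\eta$ of $g_{sj}$. Choose $j_1,\dots,j_9$ independently and uniformly, each with such a triple. For each $i$, the error of $x_i$ exceeds $5\bar\eta$ with probability at most
\[
\mathbb P\{{\rm Bin}(9,1/3)\ge5\}=2851/19683<1/6 .
\]
So for some choice, at most $n/6$ of the $x_i$ have larger error. In the second median, more than $n/2$ terms are then within $7\bar\eta$ of $g_{si}$. The resulting vector is within $7\bar\eta$ of $g_s$ and is listed.

For any listed $g$, the error $u=g-g_s$ satisfies $|u_i+u_j|\le18\bar\eta$ for all but at most $4\alpha n$ entries of each row. If $\alpha<1/8$, Lemma~\ref{lem:two} gives $\|u\|_{\ell_\infty}\le63\bar\eta$, and \eqref{eq:final} finishes the proof.

\emph{Step 4 produces an output.} Now $4b<m$. Choose seven independent uniform views, each with an accurate listed vector. Since
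\[
\mathbb P\{{\rm Bin}(7,1/4)\ge4\}=1156/16384<1/12,
\]
some choice makes $\bar y(i,j)$ lie within $15\bar\eta$ of $\log|L_1(i,j)|$ outside a set of at most $n^2/12$ ordered pairs. For this choice, every accurate vector passes the selection test, because $\alpha+1/12<1/4$.

Any selected vector passes the test together with an accurate one on more than half of the pairs. On those pairs its error satisfies $|u_i+u_j|\le74\bar\eta$. By Lemma~\ref{lem:two}, $\|u\|_{\ell_\infty}\le91\bar\eta$. Hence $\log|\hat L(i,j)|$ has error at most $183\bar\eta$. All unbiased cells have residual at most $366\bar\eta$, and the fit is accepted.

\emph{Every accepted fit is accurate.} The fitted value of $y_s(i,j)$ is $\hat a_{si}+\hat a_{sj}+\log|\hat C(i,j)|$, where $\hat a_{si}=\hat g_{si}+\frac12\log\hat L(i,i)$. Its difference from $\log|L_s(i,j)|$ satisfies Lemma~\ref{lem:unique} with $\zeta=401\bar\eta$, since $2\alpha<1/3$ and $2b<m/2$. Thus $\log|\hat C(i,j)|$ has error $O(\bar\eta)$. The sign of $\hat C(i,j)$ is the majority sign, which is correct.
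\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:break}(b)]
In each case we use equal groups of size $2\alpha n$ and divide the views into sets $M_1,M_2,\dots$ of size at most $2b$. The first model has all degrees equal to one and all off-diagonal entries of $\bOm$ equal to $\rho$. The second model, with signals $\bL_s'$, is as follows.

\emph{Case $m\le6b$.} Take three groups, three sets of views and $\rho=1/4$. Halve the off-diagonal entries of $\bOm$. Let $h'_{si}=2$ if $s\in M_{z_i}$, and $h'_{si}=1$ otherwise. For $s\in M_t$, the signals differ at $(i,j)$ exactly when $t+z_i+z_j\equiv0\pmod3$.

\emph{Case $m\le4b$.} Take four groups, two sets of views and $\rho=1/10$. Divide $\Omega(1,2)$ by four and multiply $\Omega(3,4)$ by four. In $M_1$, keep unit degrees. In $M_2$, use degree $2$ on groups $1,2$ and degree $1/2$ on groups $3,4$. The signals differ on the classes $\{1,2\}$ and $\{3,4\}$ in $M_1$, and on the classes $\{k,k\}$ in $M_2$.

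\emph{Case $m\le2b$.} Take $K$ groups, one set of views and $\rho=1/(2K)$. Halve $\Omega(1,2)$ and keep unit degrees.

In every case the off-diagonal row sums of both group matrices are at most $3/5$. So they are positive definite with condition number at most $4$. The signals differ on at most one group in each row, and on at most one set $M_t$ for each pair.

Label half of each group $0$ and the other half $1$. Label the views so that each $M_t$ has at most $b$ of either label. Set $W_s(i,j)=L_s(i,j)$ if the labels of $s,i,j$ have even sum, and $W_s(i,j)=L_s'(i,j)$ otherwise. Both $\bW_s-\bL_s$ and $\bW_s-\bL_s'$ then satisfy Assumption~\ref{as:adv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Let $u=\hat g_s-g_s$. Fix $t>0$ with $t\ge2\bar\eta$, and put
\[
x_i={\rm sign}(u_i)1\{|u_i|>t\},\qquad \nu(t)=\|x\|_{\ell_1}.
\]
Give the ordered pair $(i,j)$ the weight $Q(i,j)|x_i+x_j|$. Since $\bQ$ is positive semi-definite, the total weight is at least
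\[
\tfrac12\sum_{i,j}Q(i,j)(x_i+x_j)^2=\nu(t)+x^\top\bQ x\ge\nu(t).
\]
Move $\hat g_s$ in the direction $-x$. Note that $x_i+x_j$ is zero or has the sign of $u_i+u_j$. So each good pair with $|u_i+u_j|>2\bar\eta$ lowers the objective \eqref{eq:lp} at a rate equal to its weight. Every other pair raises it at most at that rate. By optimality, the other pairs carry at least half of the total weight.

Pairs that are not good carry weight at most $4\alpha\nu(t)$. A pair of positive weight with $|u_i+u_j|\le2\bar\eta$ has an end with $t-2\bar\eta<|u_j|\le t$. Such pairs carry weight at most $2\{\nu(t-2\bar\eta)-\nu(t)\}$. Therefore
\[
\nu(t-2\bar\eta)\ge\Big(1+\frac{1-8\alpha}4\Big)\nu(t).
\]
Since $\nu\le n$, iteration gives $\|u\|_{\ell_\infty}=O\{\bar\eta\log(2n)/(1-8\alpha)\}$, and $u=0$ if $\bar\eta=0$. Now apply \eqref{eq:final}.
\end{proof}

\end{document}
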